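# Equilibrium reinsurance and investment with power utility and two-point random risk aversion under Heston's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an insurer who maximizes a weighted average of two power-utility certainty equivalents, with risk aversions $\gamma_1<\gamma_2$ different from 1. The surplus is a diffusion, and the stock follows Heston's model with the Feller condition and any correlation $|\rho|<1$. Equilibrium is described by a fully coupled parabolic system with quadratic gradient terms and unbounded coefficients. We work with regular equilibria: proportional feedback strategies whose log certainty equivalents are classical and grow at most linearly in the variance, where one exceptional time is allowed and the second certainty equivalent may vanish beyond it. We prove that a regular equilibrium exists if and only if Merton's Riccati equation for $\gamma_1$ does not explode within the horizon, and that it is unique in this class. No smallness assumption or position limit is imposed. The more risk-averse type drops out of the criterion at the explosion time of a second Riccati equation. The equilibrium value is within a constant factor of the precommitment value, and for $\gamma_1>1$ this factor is independent of the horizon.

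## 1 Introduction

Merton's problem [18] with power utility remains explicitly solvable under Heston's stochastic volatility (SV) model when the risk aversion is known [13, 21]. Desmettre and Steffensen [8] proposed to treat an unknown risk aversion as a random variable and to average the resulting certainty equivalents. This criterion is time-inconsistent, so one looks for an equilibrium in the sense of [3]. For power utility and deterministic market coefficients, the deterministic equilibria are now well understood through Liang, Wang and Xia [15] and Cheng, Liang, Wang and Xia [5].

Kang, Gou and Huang [11] formulated the problem for an insurer under Heston's model. They reduced the exponential-utility case to coupled Riccati equations, and pointed out that separation of variables is hard to apply to power utility. As reported in [5], He, Jiang and Xia have solved an infinite-dimensional Riccati equation for bounded random risk aversion under Heston's model. Risk aversion driven by a diffusion is studied in [7]. For a related criterion in a factor model, Cao, Liang, Wang and Yu [4] obtain existence when the correlation is zero or the strategies lie in a compact set.

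With power utility, the weight of each risk aversion is proportional to its own certainty equivalent, so it depends on the unknown solution. The problem becomes a system of partial differential equations with quadratic gradient terms. Such systems need not be solvable [9], and available results require a special structure [2, 20] or weak interaction [10]. Heston's model adds unbounded coefficients and moment explosions [1]. Does an equilibrium exist at all, and on which horizons?

We answer this question for two-point distributions, which is the case computed in [8, 11]. We assume $\gamma_i\ne1$, $|\rho|<1$ and the Feller condition, and we work in the regular class of Definition 3.2. Our contributions are as follows.

1. We find the exact range of horizons on which an equilibrium exists, and prove uniqueness. We know of no earlier global existence theorem for this criterion with power utility under Heston's model.
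2. The certainty equivalent of the more risk-averse type may vanish at an explicit time to maturity. The equilibrium continues beyond that time.
3. Time-inconsistency costs at most a constant factor, uniformly in the state. For $\gamma_1>1$ the factor is also uniform in the horizon.
4. While both types are present, reinsurance depends on stock volatility, although claims and stock are independent. With exponential utility it does not [11].

The proof rests on a Lyapunov function that bounds the loss of the less risk-averse type, and on a change of unknown that makes the system triangular. Lyapunov functions and triangular structure as tools go back to [2, 20], and their geometric interpretation to [6]. We also use Moser's logarithmic device [19], mirror coupling [16], Bernstein's gradient method and the exponential transformation of [21].

Section 2 describes the model. Section 3 formulates the problem and gives a verification theorem. Section 4 states the main results, Section 5 gives illustrations, and Section 6 concludes. The proofs are in the appendices.

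## 2 Model setting and assumptions

The filtration is generated by a three-dimensional Brownian motion $W=(W_0,W_1,W^\perp)$. Let $|\rho|<1$, $\bar\rho=\sqrt{1-\rho^2}$ and $W_2=\rho W_1+\bar\rho W^\perp$. The model is that of [11].

### 2.1 Surplus process

With retention level $Q\ge0$, the surplus has increments
$$a_0(\eta_1-\eta_2+\eta_2Q)\,dt+b_0Q\,dW_0 .$$
Here $a_0,b_0>0$, and $0<\eta_1\le\eta_2$ are the safety loadings. Put $m=a_0\eta_2/b_0$.

### 2.2 Financial market

The interest rate is $r_f>0$. The stock and its variance satisfy
$$dS_1/S_1=(r_f+\xi V)\,dt+\sqrt V\,dW_1,\qquad dV=\kappa(\theta-V)\,dt+\sigma\sqrt V\,dW_2 ,$$
where $\xi,\kappa,\theta,\sigma>0$ and $2\kappa\theta>\sigma^2$.

### 2.3 Wealth process

Let $X$ be the wealth, and let $\tau=T-t$ be the time to maturity. The free capital
$$\bar X=X+a_0(\eta_1-\eta_2)(1-e^{-r_f\tau})/r_f$$
equals $X$ at maturity and is assumed to be positive initially. The insurer retains $Q=q\bar X/b_0$ and invests $\pi\bar X$ in the stock. Introduce the vectors
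$$u=(q,\pi\sqrt v,0),\quad \lambda=(m,\xi\sqrt v,0),\quad \mathbf e=(0,\rho,\bar\rho),\quad \mathbf e_0=(0,\rho,0).$$
Over a period of length $s$, the free capital is multiplied by $e^{r_fs}R_s$, where
$$R_s=\exp\Big(\int_0^su\cdot dW+\int_0^s\big(\lambda\cdot u-\tfrac12|u|^2\big)\Big).$$
We identify the strategy $(q,\pi)$ with $u$.

## 3 Problem formulation and verification theorem

The risk aversion equals $\gamma_i$ with probability $p_i>0$, where $0<\gamma_1<\gamma_2$, $\gamma_i\neq1$ and $p_1+p_2=1$. Put $k_i=\gamma_i-1$ and $\Delta=\gamma_2-\gamma_1$. The criterion of [8, 11] is
$$J^u=\bar Xe^{r_f\tau}(p_1c_1+p_2c_2),\qquad c_i(\tau,v)=\big(\mathbb E_{\tau,v}R_\tau^{-k_i}\big)^{-1/k_i}.\tag{3.1}$$
When $k_i>0$ and the expectation is infinite, $c_i=0$. Write $y_i=\log c_i$.

**Definition 3.1.** A Borel feedback $(q,\pi)(\tau,v)$ is *admissible* if $q\ge0$ and $\int|u|^2<\infty$ a.s. from every initial state.

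**Definition 3.2.** An admissible $\hat u$ is *regular* if there is $S\in(0,\infty]$ with the following properties for $\tau\in[0,T]$ and $v>0$.

* On $\{\tau\ne S\}$, $\hat u$ is continuous and $y_1\in C^{1,2}$. Moreover $|y_1|\le C(1+v)$ for all $\tau$.
* On $\{\tau<S\}$, $y_2\in C^{1,2}$, and $|y_2|\le C(1+v)$ on each compact time interval.
* On $\{\tau>S\}$, $c_2=0$.

Let $u_h$ use constant proportions $(q,\pi)\in(0,\infty)\times\mathbb R$ for a period $h$, and follow $\hat u$ afterwards. A regular $\hat u$ is a *regular equilibrium* if
$$\liminf_{h\downarrow0}\,(J^{\hat u}-J^{u_h})/h\ge0$$
for all such $(q,\pi)$, all $v>0$ and all $\tau\in(0,T]\setminus\{S\}$.

Define $\nabla=\sigma\sqrt v\,\partial_v$, $z_i=\nabla y_i$, and
$$\mathcal A=\partial_\tau-\kappa(\theta-v)\partial_v-\tfrac12\sigma^2v\,\partial_v^2,\qquad H_i(u,z)=\lambda\cdot u-\tfrac12|u|^2-\tfrac12k_i|u+z\mathbf e|^2 .$$
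Let $w=p_2c_2/(p_1c_1+p_2c_2)$ be the weight of type 2, and write $\langle f\rangle=(1-w)f_1+wf_2$. Terms of type 2 are omitted when $w=0$.

**Theorem 3.1 (Verification theorem).** *A regular strategy $\hat u$ is a regular equilibrium if and only if, for $\tau\ne S$,*
$$\hat u=\frac{\lambda-\langle kz\rangle\mathbf e_0}{\langle\gamma\rangle},\qquad\text{that is,}\qquad \hat q=\frac m{\langle\gamma\rangle},\quad\hat\pi=\frac{\xi-\rho\sigma\langle k\,\partial_vy\rangle}{\langle\gamma\rangle}.\tag{3.2}$$
*In that case, wherever $c_i>0$ and $\tau\neq S$,*
$$\mathcal Ay_i=H_i(\hat u,z_i),\qquad y_i(0,\cdot)=0 .\tag{3.3}$$

*Proof.* See Appendix A.

## 4 Equilibrium strategies to the optimization problem

### 4.1 Main results

Merton's Riccati equation for type 1 is
$$B'=F(B):=\frac{(\xi-k_1\rho\sigma B)^2}{2\gamma_1}-\tfrac12k_1\sigma^2B^2-\kappa B,\qquad B(0)=0 .\tag{4.1}$$
Let $T_1\in(0,\infty]$ be its explosion time. We have $F''=-\beta\sigma^2$, where $\beta=k_1(1+k_1\bar\rho^2)/\gamma_1$ has the sign of $k_1$. Hence $T_1=\infty$ if $\gamma_1>1$.

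Merton's log certainty equivalent and strategy are
$$y^*=B(\tau)v+\int_0^\tau\Big(\kappa\theta B+\frac{m^2}{2\gamma_1}\Big),\qquad q^*=\frac m{\gamma_1},\qquad\pi^*=\frac{\xi-k_1\rho\sigma B}{\gamma_1}.$$
Put $\mu=\rho\pi^*+\sigma B$ and $\varpi=(\pi^*)^2+2\rho\sigma\pi^*B+\sigma^2B^2>0$. Let $[0,T_2)\subset[0,T_1)$ be the maximal interval of existence of
$$d'=\tfrac12k_2\sigma^2d^2-(\kappa+\sigma k_2\mu)d+\tfrac12\Delta\varpi,\qquad d(0)=0 .\tag{4.2}$$
If $T_2<T_1$, then $k_2>0$ and $d(\tau)\to+\infty$ as $\tau\uparrow T_2$.

**Theorem 4.1.** *Under the assumptions of Sections 2 and 3, a regular equilibrium exists if and only if $T<T_1$. It is unique among regular equilibria, up to its values at a single time, and one may take $S=T_2$.*

**Theorem 4.2.** *Let $T<T_1$. The regular equilibrium has the following properties.*

1. *For $\tau<T_2$, $c_2>0$ and $\log(c_1/c_2)=d(\tau)v+O(\sqrt v)$ as $v\to\infty$. For $\tau>T_2$, $c_2=0$.*
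2. *There is $C$, independent of the state, such that*
$$y^*-C\le y_1\le y^*,\qquad J^{\hat u}\ge p_1e^{-C}\sup_uJ^u .$$
*The supremum is over all progressively measurable $u$ with $\int|u|^2<\infty$ a.s. If $T_1=\infty$, then $C$ can be chosen independent of $T$.*
3. *For $\tau\in(0,T]\setminus\{T_2\}$, $(\hat q,\hat\pi)\to(q^*,\pi^*(\tau))$ as $v\to\infty$. If $0<\tau<T_2$, then $\hat q<q^*$, so $\hat q$ is not constant in $v$.*

*Proof.* See Appendix C.

### 4.2 Reduction of the system

Fix $T<T_1$. We use the unknowns
$$\ell=y^*-y_1,\qquad D=y_1-y_2,\qquad\zeta=\nabla\ell,\qquad\delta=\nabla D ,$$
so that $w=p_2e^{-D}/(p_1+p_2e^{-D})$. Let $u_1=(\lambda-k_1z_1\mathbf e_0)/\gamma_1$ be the maximizer of $H_1(\cdot,z_1)$, and let $a_i=\hat u+z_i\mathbf e$. By (3.2),
$$\hat u-u_1=\frac w{\langle\gamma\rangle}\big[k_2\delta\,\mathbf e_0-\Delta(u_1+z_1\mathbf e_0)\big].\tag{4.3}$$
With $\mathcal A^*=\mathcal A+k_1\mu\sqrt v\,\nabla$, the system (3.2)–(3.3) becomes
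$$\begin{aligned}\mathcal A^*\ell&=\tfrac12\beta\zeta^2+\tfrac12\gamma_1|\hat u-u_1|^2,\\ \mathcal A^*D&=\tfrac12\Delta|a_1|^2-k_2\delta\,\mathbf e\cdot a_1+\tfrac12k_2\delta^2+k_1\mu\sqrt v\,\delta ,\end{aligned}\tag{4.4}$$
with zero initial data. Both right-hand sides are quadratic forms in $(1,\sqrt v,\zeta,\delta)$, with coefficients that are smooth in $(\tau,w)$.

Calendar time is no longer needed, and from now on we write
$$\kappa_1=\kappa+\sigma k_1\mu=-F'(B),\qquad\vartheta=e^{-\int_0^\tau\kappa_1},\qquad t=\int_0^\tau\vartheta,\qquad x=2\sqrt{\vartheta v}/\sigma .$$
Then $\nabla=\sqrt\vartheta\,\partial_x$ and $\mathcal A^*=\vartheta\mathcal D$, where
$$\mathcal D=\partial_t-\tfrac12\partial_x^2-\frac{\nu-1}{2x}\partial_x,\qquad\nu=\frac{4\kappa\theta}{\sigma^2}>2 .$$
On $[0,T]$ we have $t\asymp\tau$ and $x^2\asymp v$. Define the length scale $r_*$ by $r_*^2=t+(1+x^2)^{-1}$.

A *solution on $I$* is a classical solution of (4.4) of one of two kinds:

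* $I=(0,\infty)$, and $|\ell|+|D|\le C(1+v)$;
* $I=I_n=\{1/n\le x\le n\}$ with $n$ large, and $\ell_x=D_x=0$ at both ends.

**Proposition 4.1.** *Let $\tau_0\le T$ and $\tau_0<T_2$. Every solution on $I$, defined on a time interval $[0,\tau']\subset[0,\tau_0]$, satisfies*
$$0\le\ell\le C,\qquad ct(1+x^2)\le D\le C(1+tx^2).$$
*If $I=(0,\infty)$, then for some $\alpha\in(0,1)$,*
$$|\ell_x|\le C(r_*^{-1}+x^{\alpha-1}),\qquad|D_x|\le C(x+x^{\alpha-1}).\tag{4.5}$$
*If $I=I_n$, the gradients are bounded by a constant depending on $n$. On compact subsets of $(0,\infty)$ they are bounded uniformly for large $n$. No constant depends on $\tau'$.*

*Proof.* See Appendix B.

## 5 Illustrations

Take the parameters of [11]: $\gamma_1=0.5$, $\gamma_2=4$, $\xi=7/15$, $\kappa=5$, $\theta=0.15^2$, $\sigma=0.25$ and $\rho=-0.5$. Then $F(0.05)<0$, so $0\le B<0.05$, $\mu\ge-0.47$ and $\varpi\le0.89$. The right-hand side of (4.2) is therefore negative at $d=1$. Hence $T_1=T_2=\infty$, and the equilibrium exists for every horizon, with both types always present.

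Next let $\rho=0$ and $\gamma_1>1$. Then $T_1=\infty$, and $B-d$ solves a Riccati equation with constant coefficients. Its discriminant shows that
$$T_2<\infty\iff\sigma^2\xi^2(\gamma_2-1)(\gamma_2-2\gamma_1)>\kappa^2\gamma_1^2 .$$
Thus a sufficiently risk-averse second type has no weight at long horizons, however large its probability $p_2<1$ is.

## 6 Conclusions

For two-point risk aversion, a regular equilibrium exists exactly on the horizons on which Merton's Riccati equation for the less risk-averse type is solvable. That type also determines the value up to a constant factor, and the strategy at high volatility.

We have not treated three or more risk aversions. The change of unknown in Lemma B.2 solves an ordinary differential equation, and its analogue is overdetermined for more types. We also make no uniqueness claim for path-dependent strategies.

## Appendix A. Proof of Theorem 3.1

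For $y\in C^{1,2}$ and $a=u+(\nabla y)\mathbf e$, Itô's formula gives
$$d\big(\log R_s+y(\tau-s,V_s)\big)=\big(H_i(u,\nabla y)-\mathcal Ay+\tfrac12k_i|a|^2\big)ds+a\cdot dW.\tag{A.1}$$
By the Markov property, $(R_sc_i(\tau-s,V_s))^{-k_i}$ is a martingale under the strategy $\hat u$ whenever $c_i(\tau,v)>0$. Thus (A.1) and continuity give (3.3).

Fix $\tau\ne S$ and a type with $c_i>0$. The certainty equivalent $c_i^h$ of $u_h$ satisfies
$$(c_i^h)^{-k_i}=\mathbb E\big(R_hc_i(\tau-h,V_h)\big)^{-k_i}.$$
For small $h$, the variable inside the expectation is bounded in $L^2$. This follows from $|y_i|\le C(1+v)$ and the short-time exponential moments of $V$. The probability that $(R,V)$ leaves a fixed neighbourhood of its starting point before time $h$ is $O(h^4)$. Applying (A.1) up to that exit time gives
$$\log c_i^h=y_i+h\big[H_i(u,z_i)-H_i(\hat u,z_i)\big]+o(h).$$
If $\tau>S$, then $c_2^h=0$ for $h<\tau-S$.

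Hence $(J^{\hat u}-J^{u_h})/h$ converges to a positive multiple of $\langle H(\hat u,z)\rangle-\langle H(u,z)\rangle$. The map $u\mapsto\langle H(u,z)\rangle$ is a strictly concave quadratic. Its maximizer is (3.2), which has $\hat q>0$. ∎

## Appendix B. Proof of Proposition 4.1

### B.1 Preliminaries

Let $\Theta=1+v+\zeta^2+\delta^2$ and $a^*=u^*+\sigma B\sqrt v\,\mathbf e$, where $u^*$ is Merton's strategy. Then $|a^*|^2=m^2/\gamma_1^2+\varpi v$ and $\mathbf e\cdot a^*=\mu\sqrt v$. From (4.3) and (4.4),
$$0\le\mathcal A^*\ell-\tfrac12\beta\zeta^2\le Cw^2\Theta,\qquad|a_1-a^*|\le C(|\zeta|+w\sqrt\Theta),\tag{B.1}$$
$$\Big|\mathcal A^*D-\big(\tfrac12k_2\delta^2-\Delta\mu\sqrt v\,\delta+\tfrac12\Delta|a^*|^2\big)\Big|\le C(|\zeta|+w\sqrt\Theta)\sqrt\Theta .\tag{B.2}$$

The third coordinate of $a_1$ is $\bar\rho z_1$, so $|z_1|+|\hat u|\le C|a_1|$. By (3.2), $|\lambda|\le C(|a_1|+|\delta|)$. Thus $\Theta\le C(|a_1|^2+\delta^2)$, and (4.4) gives constants $c_*>0$ and $\Lambda\ge1$ with
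$$\mathcal A^*D\ge c_*\Theta-\tfrac12\Lambda\delta^2 .\tag{B.3}$$
The constants in (B.1)–(B.3) depend on $T$ only through $\sup B$. We repeatedly use the chain rule $\mathcal A^*f(y)=f'(y)\mathcal A^*y-\frac12f''(y)(\nabla y)^2$.

*Maximum principle.* Suppose that $G\le0$ initially and
$$\mathcal A^*G+b_1\sqrt v\,\nabla G+b_2G\le0,\qquad|b_1|\le C,\quad|b_2|\le C(1+v).$$
Then $G\le0$ in each of the following cases:

* $I=I_n$ and the outer derivative of $G$ is nonpositive;
* $I=(0,\infty)$ and $G\le e^{C(1+v)}$.

In the second case, subtract small multiples of $e^{Kt}\big(x^{-j}+e^{K_1(1+Kt)x^2}\big)$ on successive time intervals of length $1/K$. Here $0<j<\nu-2$ and $K\gg K_1\gg1$.

*The Bessel process.* Let $Z$ be the Bessel process of dimension $\nu$, reflected at the ends if $I=I_n$. For $P=(t,x)$, the symbol $\mathbb E_P\int$ denotes an expected integral along the path $(t-s,Z_s)$, where $Z_0=x$. Two facts hold uniformly in $n$.

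* We have $\sup_{s\le h}|Z_s-x|\le C\sqrt h+2\sup_{s\le h}|W_s'|$, where $W'$ is the driving Brownian motion. Indeed, the drift is positive, and it is at most $C/\sqrt h$ above the level $x+\sqrt h$.
* The drift is decreasing. Hence synchronously coupled copies do not move apart, and mirror-coupled copies from $x,x'$ fail to meet by time $h$ with probability at most $|x-x'|/\sqrt h$.

Write $Q_r(t,x)=[t-r^2,t]\times([x-r,x+r]\cap I)$. We extend $\ell$ and $D$ by zero for $t<0$, and set all integrands to zero there. If $r\le r_*(P)/2$, then $r_*\asymp r_*(P)$ on $Q_r(P)\cap\{t\ge0\}$.

### B.2 The loss of the less risk-averse type

**Lemma B.1.** *Let $\mathcal E^2=\zeta^2+w^2(1+v+\delta^2)$. Then*
$$0\le\ell\le C,\qquad D\ge ct(1+x^2),\qquad\mathbb E_P\int_0^t\mathcal E^2\le C .$$
*The constants do not depend on $\tau_0$ or $n$. If $T_1=\infty$ and $I=(0,\infty)$, the bound on $\ell$ does not depend on $T$.*

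*Proof.* **Step 1: lower bounds.** By (B.1), $\mathcal A^*(e^{\beta\ell}/\beta)\ge0$. Hence $\ell\ge0$.

We choose $D_0\ge0$, vanishing initially and satisfying the boundary condition, such that $(\nabla D_0)^2\le C(1+v)$ and
$$\mathcal A^*D_0+\tfrac12(\nabla D_0)^2\ge c(1+v),\qquad\mathcal A^*D_0+\tfrac12\Lambda(\nabla D_0)^2\le c_*(1+v).\tag{B.4}$$
One choice is $D_0=\varepsilon t(M+\chi(x))$, with $M$ large and then $\varepsilon$ small. Here $\chi\ge0$ is constant near $0$ and near the ends of $I_n$, with $1+\chi\asymp1+x^2$, $|\chi'|\le Cx$ and $|\chi''|\le C$.

If $T_1=\infty$ and $I=(0,\infty)$, another choice is $D_0=b_1(\tau)+b_2(\tau)v$, where
$$b_2'+\kappa_1b_2+\tfrac12\sigma^2b_2^2=\varepsilon,\qquad b_1'=\kappa\theta b_2+\varepsilon,\qquad b_1(0)=b_2(0)=0 .$$
In this case $B$ increases to the first positive root of $F$, so $\kappa_1\ge0$ for large $\tau$. It follows that $\sup b_2\to0$ as $\varepsilon\to0$. Thus (B.4) holds with constants independent of $T$.

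By (B.3),
$$\mathcal A^*e^{-\Lambda D}\le-c_*\Lambda e^{-\Lambda D}\Theta.\tag{B.5}$$
By (B.4) and (B.5), $G=e^{-\Lambda D}-e^{-\Lambda D_0}$ satisfies $\mathcal A^*G+c_*\Lambda(1+v)G\le0$. Hence $D\ge D_0\ge0$, and in particular $w\asymp e^{-D}$.

**Step 2: an auxiliary function.** Since $k_2+1>0$, (B.2) shows that for large $D$,
$$\mathcal A^*e^{-D}\le e^{-D}\big(-c\delta^2+C(1+v+\zeta^2)\big).$$
For bounded $D$ we have $\mathcal A^*e^{-D}\le C\Theta$. Put
$$Y=e^{-D}+K(e^{-D_0}+e^{-\Lambda D}),\qquad\Xi=e^{-D}\delta^2+e^{-D_0}(1+v).$$
For large $K$, (B.4) and (B.5) give
$$\mathcal A^*Y\le-c\,\Xi+C\zeta^2,\qquad(\nabla Y)^2\le C\,\Xi .\tag{B.6}$$

**Step 3: the upper bound.** For $\eta\in(0,1)$, let
$$\Sigma=\ell+\eta Y+Ae^{-\Lambda'D},\qquad H=A\Lambda'e^{-\Lambda'D}.$$
There is $C_1$, independent of $\eta$, $A$ and $\Lambda'$, such that
$$\mathcal A^*\Sigma\le C_1\zeta^2+C_1w^2(1+v+\delta^2)-c\eta\,\Xi-H\big(c_*\Theta+\tfrac12(\Lambda'-\Lambda)\delta^2\big).$$

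We first absorb $C_1\zeta^2$. Put $H_0=2C_1/c_*$. Where $H\ge H_0$, we have $C_1\zeta^2\le\frac12c_*H\Theta$. Elsewhere, the identity $\zeta=\nabla\Sigma+H\delta-\eta\nabla Y$ gives
$$C_1\zeta^2\le3C_1\big((\nabla\Sigma)^2+H_0H\delta^2+C\eta^2\Xi\big).$$
Take $\Lambda'=\Lambda+6C_1H_0$, and take $\eta$ so small that $3C_1C\eta^2\le c\eta/2$.

Next, $C_1w^2(1+v+\delta^2)\le Ce^{-D}\Xi$. This is at most $c\eta\,\Xi/2$ when $D$ exceeds some $D_1$. For $D\le D_1$, the same term is at most $\frac12c_*H\Theta$ if $A$ is large.

Therefore $\mathcal A^*\Sigma\le3C_1(\nabla\Sigma)^2$, that is, $\mathcal A^*e^{6C_1\Sigma}\le0$. The maximum principle gives $\ell\le\Sigma\le\Sigma(0,\cdot)$, which is a constant.

**Step 4: energy.** Along the path, $e^{\beta\ell}/\beta$ is a bounded supermartingale. Its expected quadratic variation is bounded, so $\mathbb E_P\int\zeta^2\le C$. Since $Y$ is bounded, Itô's formula and (B.6) give $\mathbb E_P\int\Xi\le C$. Finally, $\mathcal E^2\le\zeta^2+C\,\Xi$. ∎

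The lower bound on $D$ implies
$$w(1+v)\le Cr_*^{-2}.\tag{B.7}$$

### B.3 A triangular change of unknown

**Lemma B.2.** *There is a smooth bounded function $\varphi$ on $[0,\infty)$, with $|\varphi'|+|\varphi''|\le Cw^2$, such that $\psi=\ell+\varphi(D)$ satisfies*
$$|\mathcal D\psi|\le C\mathcal E\big(|\psi_x|+w\sqrt{1+v}\big)\le C\mathcal E^2.\tag{B.8}$$

*Proof.* Evaluate the two quadratic forms in (4.4) at the point $(0,0,-h,1)$, and call the values $L_1(D,h)$ and $L_2(D,h)$. They do not depend on $\tau$. Consider the equation
$$h'(D)=2L_1(D,h)+2hL_2(D,h).\tag{B.9}$$

For $|h|\le1$, its right-hand side equals $k_2h+N(D,h)$, where
$$|N|\le C(w^2+w|h|+h^2),\qquad|\partial_hN|\le C(w+|h|).$$
Since $k_2+2>0$, the map
$$h\mapsto-\int_D^\infty e^{k_2(D-D')}N(D',h(D'))\,dD'$$
is a contraction on the ball $\{\sup_{D\ge D_1}e^{2D}|h|\le K\}$, if $K$ and then $D_1$ are large. This gives a solution of (B.9) on $[D_1,\infty)$.

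The right-hand side of (B.9) is a cubic in $h$ with bounded coefficients. Its leading coefficient is
$$\Delta\,\big|\mathbf e-\langle k\rangle\mathbf e_0/\langle\gamma\rangle\big|^2\ge\Delta\bar\rho^2>0 .$$
So $h$ cannot explode as $D$ decreases, and it extends to $[0,\infty)$. Put $\varphi(D)=-\int_D^\infty h$.

Substitute $\zeta=\nabla\psi-h\delta$ into $\mathcal A^*\psi=\mathcal A^*\ell+h\mathcal A^*D-\frac12h'\delta^2$. The result is $\frac12\beta(\nabla\psi)^2$ plus $w^2$ times a quadratic form in $(1,\sqrt v,\nabla\psi,\delta)$ with bounded coefficients. By (B.9), the coefficient of $\delta^2$ vanishes. This proves (B.8). ∎

### B.4 Oscillation estimates

**Lemma B.3.** *Let $U$ be bounded and continuous on $Q_{r_1}(P_0)$, and constant for $t\le0$. For $t>0$, let $U$ be of class $C^{1,2}$, satisfy the boundary condition, and obey $|\mathcal DU|\le b|U_x|+f$. Let $\varsigma$ be the exit time from $Q_r=Q_r(P_0)$. Suppose that for all $r\le r_1$ and $P\in Q_r$,*
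$$\mathbb E_P\int_0^\varsigma b^2\le K,\qquad\mathbb E_P\int_0^\varsigma f\le K(r/r_1)^{\alpha_0}.$$
*Then $\operatorname{osc}_{Q_r}U\le C(1+\operatorname{osc}_{Q_{r_1}}U)(r/r_1)^\alpha$, where $C$ and $\alpha>0$ depend only on $K$, $\alpha_0$ and $\nu$.*

*Proof.* Take $P,P'\in Q_{r/j}$. Run the path with the larger time coordinate until the two time coordinates agree, and then use mirror coupling for a time $r^2/j$. For a large fixed $j$, the two facts in B.1 show that the paths meet before leaving $Q_r$ with probability at least $1/2$.

Let $\omega=\operatorname{osc}_{Q_r}U$ and $f_r=K(r/r_1)^{\alpha_0}$. Fix a small $\varepsilon$, and suppose that $f_r<\varepsilon\omega$. Put
$$U_+=\varepsilon+\frac{\sup_{Q_r}U-U}{\omega},\qquad U_-=\varepsilon+\frac{U-\inf_{Q_r}U}{\omega}.$$
Then $\mathcal D(-\log U_\pm)\le\frac12b^2+f/(\varepsilon\omega)$.

Apply Itô's formula to $-\log U_+$ along the first path and to $-\log U_-$ along the second. Stop when the paths meet or one of them exits. The product of the two stopped values of $U_\pm$ is at least $\varepsilon$ if the paths meet, and at least $\varepsilon^2$ in any case. Therefore
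$$U_+(P)\,U_-(P')\ge e^{-K-2}\varepsilon^{3/2}\ge4\varepsilon^2$$
if $\varepsilon$ is small. Hence $U_+(P)+U_-(P')\ge4\varepsilon$, which means $U(P)-U(P')\le(1-2\varepsilon)\omega$.

Including the case $f_r\ge\varepsilon\omega$, we obtain
$$\operatorname{osc}_{Q_{r/j}}U\le(1-2\varepsilon)\omega+f_r/\varepsilon .$$
Iteration proves the lemma. ∎

Apply Lemma B.3 to $\psi$, with $r_1=r_*(P_0)/2$, $b=C\mathcal E$ and $f=C\mathcal Ew\sqrt{1+v}$. Its hypotheses hold with $\alpha_0=1$, by Lemma B.1, (B.7) and the Cauchy–Schwarz inequality. Itô's formula for $(\psi-\psi(P))^2$, together with $\mathbb E_P\int|\mathcal D\psi|\le C$, then gives
$$\operatorname{osc}_{Q_r(P_0)}\psi+\sup_{P\in Q_r(P_0)}\mathbb E_P\int_0^\varsigma\psi_x^2\le C\big(r/r_*(P_0)\big)^\alpha,\qquad r\le r_*(P_0)/2.\tag{B.10}$$

For $M>0$, define
$$\Phi(P)=\mathbb E_P\int_0^t\exp\Big(-M\int_0^sr_*^{-2}\Big)\psi_x^2\,ds .$$
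It satisfies the boundary condition and $\mathcal D\Phi=\psi_x^2-Mr_*^{-2}\Phi$. Splitting the integral at the exit time $\varsigma$ from $Q_r(P)$ gives
$$\Phi(P)\le C(r/r_*(P))^\alpha+C\,\mathbb E_Pe^{-cM\varsigma/r_*(P)^2}.$$
By the first fact in B.1, $\mathbb P(\varsigma<\varepsilon r^2)\to0$ uniformly as $\varepsilon\to0$. Choosing $r/r_*(P)$ small and then $M$ large shows that
$$\sup\Phi\to0\quad\text{as }M\to\infty,\ \text{uniformly in }n.\tag{B.11}$$

### B.5 The upper bound on $D$

From now on, constants may depend on $\tau_0$. Put $\mathcal A^{**}=\mathcal A^*+\Delta\mu\sqrt v\,\nabla$, and fix a small $\varepsilon>0$. By (B.2) and Lemma B.2,
$$\mathcal A^{**}D\le(\tfrac12k_2+\varepsilon+C_2w)\delta^2+(\tfrac12\Delta\varpi+\varepsilon)v+C\big(1+wv+(\nabla\psi)^2\big).$$

Let $k=k_2^++4\varepsilon$, and define $G$ by
$$G(0)=1,\qquad G'(D)=k\exp\Big(kD+2C_2\int_0^Dw\Big).$$
Then $G''=(k+2C_2w)G'$ and $e^{kD}\le G\le Ce^{kD}$. Also $G'/G$ is bounded, and it tends to $k$ as $D\to\infty$. Where $G'/G>k+\varepsilon$, the variable $D$ is bounded, so $v\le Cwv$. Using (B.7), we find that $L=\log G(D)$ satisfies
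$$\mathcal A^{**}L-\tfrac12(\nabla L)^2\le-c(\nabla L)^2+(k+\varepsilon)(\tfrac12\Delta\varpi+\varepsilon)v+Cr_*^{-2}+C_3(\nabla\psi)^2 .$$

We now remove the last term. Given $\eta>0$, use (B.11) to choose $M$ with $\Phi\le\eta$. The bounded function $\Psi=2C_3(\Phi-\Phi^2/(4\eta))\ge0$ satisfies
$$\mathcal A^*\Psi\ge C_3(\nabla\psi)^2-Cr_*^{-2}+\frac{(\nabla\Psi)^2}{8C_3\eta}.$$
Put $\tilde L=L-\Psi$. The new cross terms are bounded by
$$|\nabla L\,\nabla\Psi|+|\Delta\mu\sqrt v\,\nabla\Psi|\le c(\nabla L)^2+\varepsilon v+C'(\nabla\Psi)^2,$$
where $C'$ does not depend on $\eta$. For small $\eta$ we therefore get
$$\mathcal A^{**}\tilde L-\tfrac12(\nabla\tilde L)^2\le\big[(k+\varepsilon)(\tfrac12\Delta\varpi+\varepsilon)+\varepsilon\big]v+Cr_*^{-2}.$$
Since $r_*^{-2}\le\min(1+x^2,1/t)$, the last term is at most $j(\tau)v+C''$, for a continuous $j\ge0$ with $\int j\le\varepsilon$.

Let $\hat b$ solve
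$$\hat b'=\tfrac12\sigma^2\hat b^2-(\kappa+\sigma k_2\mu)\hat b+(k+\varepsilon)(\tfrac12\Delta\varpi+\varepsilon)+\varepsilon+j,\qquad\hat b(0)=0 .$$
For $\varepsilon=0$ the solution is $k_2^+d$. Since $\tau_0<T_2$, continuous dependence shows that $\hat b$ exists on $[0,\tau_0]$ once $\varepsilon$ is small, for any such $j$. Moreover $0\le\hat b\le C\tau$.

Let $\tilde v(v)$ be smooth, nonnegative and nondecreasing, constant near $0$, and equal to $v$ for $v\ge1$. For large $K$, the function $\exp(K\tau+\hat b\tilde v)$ is a supersolution of the linear inequality satisfied by $e^{\tilde L}$. Its outer derivatives on $I_n$ are nonnegative. The maximum principle gives
$$kD\le L\le C(1+\tau v).$$

### B.6 Gradients where $t(1+x^2)$ is bounded

We use the following standard fact. Suppose that a vector function $U$, with continuous $U_x$, satisfies $|U_t-\frac12U_{xx}|\le K(1+|U_x|^2)$ on the unit cylinder. If $\operatorname{osc}U$ is small, depending on $K$, then
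$$|U_x(0)|\le C(\operatorname{osc}U)^{1/3}.\tag{B.12}$$
Indeed, on a cylinder where $|U_x|\le C$, the interior estimates of [14] bound the $C^{1/2}$ norm of $U_x$, and interpolation gives (B.12). If the product of $|U_x|$ and the distance to the parabolic boundary were large, rescaling at a point where it is nearly maximal would give such a cylinder with $|U_x(0)|=1$. This contradicts (B.12) for small oscillation. So that product is bounded, and (B.12) follows.

Fix $S_0$ and a point $P_0$ with $t_0(1+x_0^2)\le S_0$. Then $r_*(P_0)\asymp(1+x_0)^{-1}$. On $Q_{r_*(P_0)/2}(P_0)$, the function $D$ is bounded by B.5, so $w\ge c$. Moreover
$$|\mathcal DD|\le C(D_x^2+\psi_x^2+1+x^2).$$
Lemma B.3 applies to $D$ with $b=C|D_x|$ and $f=C(\psi_x^2+1+x^2)$, by Lemma B.1 and (B.10). Since $\ell=\psi-\varphi(D)$, we obtain, after decreasing $\alpha$,
$$\operatorname{osc}_{Q_r(P_0)}(\ell,D)\le C\big(r(1+x_0)\big)^\alpha .$$

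Apply (B.12) after rescaling $Q_r(P_0)$, with $r=c\min(x_0,1/x_0)$. Decreasing $\alpha$ again gives $|\ell_x|+|D_x|\le C(x_0+x_0^{\alpha-1})$, provided that this cylinder does not meet the ends of $I$. This proves (4.5) in the present region, and also the local bounds that are uniform in $n$.

For fixed $n$, take $S_0$ depending on $n$ and reflect $(\ell,D)$ evenly at the ends of $I_n$. The same argument then bounds the gradients on all of $I_n$.

### B.7 Gradients where $t(1+x^2)$ is large

Let $I=(0,\infty)$, and suppose that $N=x_0\sqrt{t_0}$ is large. Define
$$\mathcal C_r(t,x)=[t-r^2,t]\times[x-Nr,x+Nr].$$
For $r_0=c\sqrt{t_0}$ with $c$ small, we have $t\asymp t_0$, $x\asymp x_0$ and $D\asymp N^2$ on $\mathcal C_{r_0}(P_0)$. Put $\Gamma=|\ell_x|+|D_x|$.

**Claim.** *If $\mathcal C_r(P)\subset\mathcal C_{r_0}(P_0)$ and $r\Gamma\le N^2$ on $\mathcal C_r(P)$, then $r|\ell_x(P)|\le C$ and $r|D_x(P)|\le CN$.*

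Rescale parabolically so that $r=1$. The argument $\sqrt v$ of the quadratic forms becomes a function of size $O(N)$ with bounded derivatives. The Bessel coefficient and its derivatives are bounded.

Interior $L^p$ and Schauder estimates [14] bound the $C^{1,2}$ Hölder norms of $(\ell,D)$ on a smaller cylinder by a power of $N$. Since $w\le Ce^{-cN^2}$, all terms of (4.4) containing a factor $w$ are bounded there, together with their $x$-derivatives and Hölder norms. The function $\mathcal De^{\beta\ell}$ consists only of such terms. Schauder's estimate gives $|\ell_x|+|\ell_{xx}|\le C$ on $\mathcal C_{1/2}$.

Consequently $U=k_2D$ satisfies, on $\mathcal C_{1/2}$,
$$U_t=\tfrac12U_{xx}+\tfrac12U_x^2+bU_x+f,$$
$$|b|\le CN,\quad|b_x|\le C,\quad|f|\le CN^2,\quad|f_x|\le CN,\quad|U|\le CN^2 .$$
Let $\mathcal P=\partial_t-\frac12\partial_x^2-(U_x+b)\partial_x$. Then
$$\mathcal PU=-\tfrac12U_x^2+f,\qquad\mathcal PU_x=b_xU_x+f_x .$$

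Choose a cutoff $\chi\in[0,1]$ that equals 1 at $P$ and vanishes on the parabolic boundary of $\mathcal C_{1/2}$, with $N|\chi_x|+|\chi_{xx}|+|\chi_t|\le C$. With $M=\max\chi|U_x|$, we have
$$\mathcal P(\chi^2U_x^2)\le C_4(1+M/N)U_x^2+CN^2,\qquad C_4\ge1 .$$
Take $K=4C_4(1+M/N)$. Then
$$\mathcal P(\chi^2U_x^2+KU)\le-\tfrac14KU_x^2+CKN^2 .$$
At a maximum point of $\chi^2U_x^2+KU$, either $\chi=0$ or $U_x^2\le CN^2$. Hence
$$M^2\le CN^2+K\operatorname{osc}U\le CN^2+CNM .$$
So $M\le CN$. As $k_2\ne0$, the claim follows.

It remains to verify the hypothesis of the claim. Let
$$M_0=\max_{0\le s\le r_0}(r_0-s)\max_{\mathcal C_s(P_0)}\Gamma ,$$
attained at $s$ and $P$. Then $\Gamma\le2\Gamma(P)$ on $\mathcal C_{(r_0-s)/2}(P)$. If $M_0\ge N^2$, the claim applies at $P$ with $r=N^2/(2\Gamma(P))$. It gives $N^2/2\le CN$, which is false for large $N$.

Thus $M_0<N^2$, and the claim applies at $P_0$ with $r=r_0/2$. It gives $|\ell_x|\le C/\sqrt{t_0}$ and $|D_x|\le Cx_0$. Together with B.6 for a large $S_0$, this proves (4.5). ∎

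## Appendix C. Proof of Theorems 4.1 and 4.2

Until Step 7, assume that $T<T_1$.

**Step 1: Merton's measure.** If $a(\tau,v)$ satisfies $|a|\le C(x+x^{\alpha-1})$, then the stochastic exponential of $\int a\cdot dW$ is a martingale. Indeed, under the locally changed measure, the variable $x$ is a time-changed diffusion with drift $\frac{\nu-1}{2x}+O(x+x^{\alpha-1})$. Since $\nu>2$, it reaches neither $0$ nor $\infty$ in finite time. Localization then shows that the exponential has mean one.

Let $R^*$ be the growth factor of $u^*$. By (A.1), the normalized process $(R^*e^{y^*})^{-k_1}$ is the stochastic exponential of $-k_1\int a^*\cdot dW$. It therefore defines a probability $\mathbb Q^*$. Under $\mathbb Q^*$, the variance corresponds to the operator $\mathcal A^*$, so $x$ becomes the Bessel process $Z$ in the time scale $t$.

The first two coordinates of $-k_1a^*$ equal those of $u^*-\lambda$. Hence, for every strategy, $R/R^*$ is a positive $\mathbb Q^*$-local martingale. Monotonicity of power means gives
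$$c_2\le c_1=e^{y^*}\big(\mathbb E^*(R_\tau/R_\tau^*)^{-k_1}\big)^{-1/k_1}\le e^{y^*}.\tag{C.1}$$

**Step 2: the system before $T_2$.** On $I_n$, (4.4) is a uniformly parabolic semilinear system with smooth nonlinearity. It has a classical solution for as long as its $C^1$ norm stays bounded [17, Chapter 7]. By Proposition 4.1, the solution exists on every $[0,\tau_0]$ with $\tau_0\le T$ and $\tau_0<T_2$. The uniform local bounds, Schauder estimates and a diagonal argument give a solution on $(0,\infty)$ for all such $\tau_0$.

To prove uniqueness, let $U$ be the difference of two solutions on $(0,\infty)$. By (4.5),
$$|\mathcal DU|\le C(g|U_x|+g^2|U|),\qquad g=x+x^{\alpha-1}.$$
Let $dM=x^{\nu-1}e^{-(1+Kt)x^2}dx$ for $t\le1/K$. Integration by parts, in which the boundary terms vanish by (4.5), gives
$$\frac d{dt}\int|U|^2dM\le-\frac12\int|U_x|^2dM+\int\big(Cx^{2\alpha-2}+(C-K)x^2\big)|U|^2dM .$$
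Since $\nu>2$, Hardy's inequality gives
$$\int x^{-2}|U|^2dM\le C\int(|U_x|^2+x^2|U|^2)\,dM .$$
Also $x^{2\alpha-2}\le\varepsilon x^{-2}+C_\varepsilon$. For large $K$, Gronwall's lemma yields $U=0$ on $[0,1/K]$. Repeating the argument proves uniqueness.

**Step 3: the slope of $D$.** Put
$$D^*=d(\tau)v+\int_0^\tau\Big(\kappa\theta d+\frac{\Delta m^2}{2\gamma_1^2}\Big).$$
By (4.2), $\mathcal A^*D^*$ equals the bracket in (B.2) evaluated at $\delta=\nabla D^*$. By (B.2), (B.7) and (4.5), the difference $E=D-D^*$ satisfies
$$|\mathcal DE|\le Cx|E_x|+Cx/\sqrt t\qquad(x\ge1).$$
It vanishes initially and is bounded at $x=1$. Comparison with $\pm Ke^{Kt}(1+\sqrt t)x$ gives
$$|D-d(\tau)v|\le C(1+\sqrt v),\qquad\tau\le\tau_0<T_2.\tag{C.2}$$

**Step 4: continuation through $T_2$.** Suppose that $T_2\le T$. The bounds of Lemma B.1 hold uniformly on $[0,T_2)$. Start from $(T_2,v)$. Then $e^{\beta\ell(T_2-s,V_s)}/\beta$, for $s>0$, is a bounded $\mathbb Q^*$-supermartingale. It converges as $s\downarrow0$, and the limit is deterministic by the zero–one law. This defines a bounded Borel function $\ell(T_2,v)$.

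For $\tau\ge T_2$, set $w=0$ and
$$e^{\beta\ell(\tau,v)}=\mathbb E^*_{\tau,v}\,e^{\beta\ell(T_2,V_{\tau-T_2})}.\tag{C.3}$$
For $\tau>T_2$, this function is smooth and solves the first equation of (4.4). It obeys the same bounds $0\le\ell\le C$. Mirror coupling gives $|\ell_x|\le C(\tau-T_2)^{-1/2}$.

The process $\ell(\tau-s,V_s)$ is continuous at $s=\tau-T_2$. Left continuity follows from martingale convergence, and right continuity from the construction and the Markov property. The bound $\mathbb E^*\int\mathcal E^2\le C$ holds from every initial state. Before the crossing it holds because $e^{\beta\ell}$ is a bounded martingale, and after the crossing it follows from Lemma B.1 and monotone convergence. Hence the Itô decomposition of $\ell$ remains valid across $T_2$.

Whether or not $T_2\le T$, define $\hat u$ by (3.2) for $\tau\ne T_2$, with $y_1=y^*-\ell$ and $y_2=y_1-D$. Set $\hat u=u^*$ at $\tau=T_2$. Since $|\hat u-u^*|\le C\mathcal E$, this strategy is admissible.

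**Step 5: identification of the certainty equivalents.** By (A.1), the normalized process $(Re^{y_i})^{-k_i}$ is the stochastic exponential of $-k_i\int a_i\cdot dW$. For $\tau<T_2$ it is a martingale, by Step 1 and (4.5). Thus $c_i=e^{y_i}$ for $i=1,2$.

For $\tau\ge T_2$, divide the type-1 process by the density of $\mathbb Q^*$. The ratio is a stochastic exponential under $\mathbb Q^*$, with integrand $-k_1(a_1-a^*)$. This integrand is bounded by $C\mathcal E$, so by Step 4 and the strong Markov property its integral is a BMO martingale. The exponential of a continuous BMO martingale is a uniformly integrable martingale [12, Theorem 2.3]. Hence $c_1=e^{y_1}$ on all of $[0,T]$.

Now let $\tau>T_2$. We show that $c_2=0$. For $0<\eta\le1/4$, every strategy satisfies
$$R_s^\eta\le N_s^{1/2}\exp\Big(\eta\int_0^s|\lambda|^2\Big),$$
where $N$ is the stochastic exponential of $2\eta\int u\cdot dW$. By the Cauchy–Schwarz inequality, $\mathbb ER_s^\eta<\infty$ for all $s\le T$ if $\eta$ is small.

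Choose $\varepsilon\in(0,1)$ with $k_2\varepsilon/(1-\varepsilon)=\eta$. Take $\tau_0<T_2$, and put $s=\tau-\tau_0$ and $f=e^{-k_2y_2(\tau_0,V_s)}$. Hölder's inequality and the Markov property give
$$\mathbb Ef^\varepsilon\le\big(\mathbb E\,R_s^{-k_2}f\big)^\varepsilon\big(\mathbb ER_s^\eta\big)^{1-\varepsilon}=\big(\mathbb E\,R_\tau^{-k_2}\big)^\varepsilon\big(\mathbb ER_s^\eta\big)^{1-\varepsilon}.$$
By (C.2), $f^\varepsilon\ge ce^{MV_s}$ for some $c>0$, where $M$ can be made arbitrarily large by taking $\tau_0$ close to $T_2$. The variable $V_s$ is a scaled noncentral chi-square variable, and
$$\mathbb Ee^{MV_s}=\infty\quad\text{when}\quad M\ge\frac{2\kappa}{\sigma^2(1-e^{-\kappa s})}.$$
Since $s\ge\tau-T_2$, this threshold stays bounded. Hence $\mathbb ER_\tau^{-k_2}=\infty$, that is, $c_2=0$.

So $\hat u$ is regular with $S=T_2$. By Theorem 3.1, it is a regular equilibrium.

**Step 6: uniqueness.** Let $u'$ be a regular equilibrium with exceptional time $S$ and loss function $\ell'$. By Theorem 3.1 and Step 2, $u'=\hat u$ for $\tau<\min(S,T_2)$. If $T_2\le T$, then $S\le T_2$. Otherwise $y_2$ would have linear growth uniformly on $[0,T_2]$, contradicting (C.2). If $S\ge T$, it follows that the two strategies agree on $[0,T)$, and we are done.

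Suppose that $S<T$. Then $\ell'(S,\cdot)=\ell(S,\cdot)$, since the strategies agree for $\tau<S$. For $\tau>S$ we have $\mathcal A^*e^{\beta\ell'}=0$. The process $\ell'(\tau-s,V_s)$ is left-continuous at $s=\tau-S$, because the martingale $(Rc_1)^{-k_1}$ has a continuous version in a Brownian filtration.

The local martingale $e^{\beta\ell'}$ is dominated by $\exp(C+C\sup V)$, which is $\mathbb Q^*$-integrable on short time intervals. Iterating over such intervals shows that $\ell'$ is given by (C.3) with $S$ in place of $T_2$. If $S=T_2$, this proves $u'=\hat u$ for $\tau\ne T_2$.

It remains to exclude $S<T_2$. In that case, (4.5) shows that $e^{\beta\ell(S,\cdot)}$ is bounded and globally $\alpha$-Hölder in $x$. For $h>0$, write it as the sum of a function with Lipschitz constant $Ch^{(\alpha-1)/2}$ and a function bounded by $Ch^{\alpha/2}$. The two couplings in B.1 then give
$$|\ell_x'|\le C(\tau-S)^{(\alpha-1)/2},\qquad\text{so}\qquad|u'|^2\le C\big(1+v+(\tau-S)^{\alpha-1}\big).$$
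The singular term is integrable in time, and $|y_2(S,v)|\le C(1+v)$. By Hölder's inequality and the short-time exponential moments of $V$, the second certainty equivalent of $u'$ is positive for $\tau$ slightly larger than $S$. This contradicts Definition 3.2.

**Step 7: nonexistence.** Let $T\ge T_1$, and suppose that a regular equilibrium exists. Its restriction to $[0,T']$ is a regular equilibrium for every $T'<T_1$. By Step 6 and Lemma B.1, $y_1(T',v)/v\to B(T')$ as $v\to\infty$. Since $B(T')\to\infty$ as $T'\uparrow T_1$, this contradicts $|y_1|\le C(1+v)$. Theorem 4.1 is proved.

**Step 8: proof of Theorem 4.2.** Part 1 follows from (C.2) and Step 5. Part 2 follows from Lemma B.1, (C.3) and (C.1).

For part 3, fix $\tau>0$ with $\tau\ne T_2$. By Proposition 4.1 and Step 4, $w\le Ce^{-cv}$ and $\mathcal E$ is bounded as $v\to\infty$. Hence $\hat q=m/(\gamma_1+\Delta w)\to q^*$, and $|\hat\pi-\pi^*|\le C\mathcal E/\sqrt v\to0$. For $\tau<T_2$ we have $w>0$, so $\hat q<q^*$. ∎
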